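\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{dfn}[thm]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand\E{\mathbb{E}}
\renewcommand\P{\mathbb{P}}
\newcommand\N{\mathbb{N}}
\newcommand\R{\mathbb{R}}
\newcommand\bS{\mathbb{S}}
\newcommand\cD{\mathcal{D}}
\newcommand\cE{\mathcal{E}}
\newcommand\cF{\mathcal{F}}
\newcommand\cG{\mathcal{G}}
\newcommand\cH{\mathcal{H}}
\newcommand\cI{\mathcal{I}}
\newcommand\1{\mathbf{1}}
\newcommand\bb{\bar\beta}
\newcommand\hatreg{\widehat\Phi_n}
\newcommand\starreg{\widetilde\Phi_n}
\newcommand\RSS{\mathrm{RSS}}

\title{Sharp generalization bounds for nonparametric regression with $\beta$-mixing samples}
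\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to universal constants and for every mixing rate, the worst-case error of least-squares regression over families of VC dimension $V$, trained on $n$ dependent and possibly nonstationary observations with bounded responses. The answer depends on which $\beta$-mixing coefficient is controlled. Under the classical coefficient, and in particular for Markov samples, least squares is minimax optimal. For a decay $k^{-\gamma}$, $\gamma>0$, the rate is $(V/n)^{\gamma/(\gamma+1)}$, with no logarithm. Under the weaker coefficient used by Barrera and Gobet, whose bound was $Vn^{-(\gamma-1)/(\gamma+1)}\log n$, the exact rate of least squares is $(V\log(n/V)/n)^{\gamma/(\gamma+1)}$. For geometrically mixing Markov samples the minimax rate is $V\log^2(n/V)/n$.

The main tool is a decomposition of the empirical measure that assigns a block length to each point of the sample space. It reduces the dependent case to one inequality for sums of independent random measures.
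\end{abstract}

\setcounter{tocdepth}{2}
{\hypersetup{linkcolor=black}\tableofcontents}

\section{Introduction and background}

Barrera and Gobet \cite{BG} bounded the error of a least-squares scheme whose training sample need be neither independent nor stationary. Here we find the exact order of that error.

\subsection{The problem}

Let $Z_t=(X_t,Y_t)$, $t\ge1$, be random elements of $\R^d\times[-B,B]$, of which the first $n$ are observed. Let $\Phi_t:\R^d\to[-B,B]$ satisfy $\Phi_t(X_t)=\E[Y_t|X_t]$. The error of a function $h$ is
\begin{equation}\label{eq:err}
\cE(h):=\frac1n\sum_{t=1}^n\int|h-\Phi_t|^2\,\mathrm d\P_{X_t}.
\end{equation}
Given a family $\cF$ of functions with VC dimension at most $V$, consider
\begin{equation}\label{eq:lse}
\hatreg\in\arg\min_{f\in\cF}\RSS(f),\qquad \RSS(f):=\sum_{t=1}^n|Y_t-f(X_t)|^2,
\end{equation}
and its truncation $T_B\hatreg$ to $[-B,B]$.

Dependence at lag $k$ can be measured by $\beta(k)$, which compares the past with a \emph{single} observation $k$ steps later. It can also be measured by the classical coefficient $\bb(k)\ge\beta(k)$, which compares the past with the \emph{whole future} from that time on (Definition \ref{def:beta}). The main regression estimate of \cite{BG}, Theorem 3.10 there, has the form
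\begin{equation}\label{eq:BG}
\E\,\cE(T_B\hatreg)\le\lambda\inf_{f\in\cF}\cE(f)+CB^2\Big(\frac{Vm\log n}{(\lambda-1)n}+n\beta(m)\Big)
\end{equation}
for $1<\lambda\le2$, $n\ge2$ and $1\le m\le n$. We ask for the smallest quantity that can replace the last term, for an arbitrary decay of either coefficient.

\subsection{Motivation}

A motivation for \eqref{eq:BG} is regression on samples produced by Markov chain Monte Carlo, as in the nested risk computations of \cite{FGM}. The chain is not started at equilibrium, and $\cF$ may be nonlinear. If the chain mixes at rate $k^{-\gamma}$, then \eqref{eq:BG} gives the exponent $(\gamma-1)/(\gamma+1)$, and it gives nothing for $\gamma\le1$. If the chain mixes geometrically, \eqref{eq:BG} loses a factor $\log n$ against independent sampling. One would like to know which of these losses come from the proof, which from the estimator, and which from the data.

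\subsection{Contributions of this paper}

Call \emph{profile} a nonincreasing function $b:\{0,1,2,\dots\}\to[0,1]$ with $b(0)=1$. For $N>0$ put
\begin{align}
R(N,b)&:=\min_{m\in\N}\Big\{\frac mN\log\Big(e+\frac Nm\Big)+b(m)\Big\},\label{eq:R}\\
\bar R(N,b)&:=\min_{m\in\N}\Big\{\frac1N\sum_{k=1}^m\log\Big(e+\frac{N\,b(k-1)}k\Big)+b(m)\Big\}.\label{eq:Rbar}
\end{align}

\begin{enumerate}
\item \emph{Upper bounds.} Under the hypotheses of \eqref{eq:BG}, its last term can be replaced by
\[
CB^2\min\big\{R(N,\beta),\ \bar R(N,\bb)\big\},\qquad N=(\lambda-1)n/V
\]
(Theorem \ref{thm:main}). A two-step least-squares scheme satisfies the same bound with $N=n/V$ and with constant $1$ in front of the bias (Proposition \ref{prop:star}).

\item \emph{Matching lower bounds, for every profile $b$ and all $n\ge V\ge1$.} Under $\bb\le b$, no estimator improves on the order $B^2\bar R(n/V,b)$, even for stationary Markov chains without bias (Theorem \ref{thm:minimax}). Under $\beta\le b$, the error of least squares can be of order $B^2R(n/V,b)$ (Theorem \ref{thm:lselower}).
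\end{enumerate}

With $N=n/V$, the standard profiles give the following orders (Propositions \ref{prop:exp} and \ref{prop:poly}).
\begin{center}
\renewcommand\arraystretch{1.5}
\begin{tabular}{c|c|c|c}
$b(k)$ & bound in \cite{BG} & least squares, $\beta\le b$ & minimax, $\bb\le b$\\\hline
$k^{-\gamma}$ & $Vn^{-\frac{\gamma-1}{\gamma+1}}\log n$ & $(\log N/N)^{\frac\gamma{\gamma+1}}$ & $N^{-\frac\gamma{\gamma+1}}$\\
$e^{-k^\gamma}$ & $V(\log n)^{1+\frac1\gamma}/n$ & $(\log N)^{1+\frac1\gamma}/N$ & $(\log N)^{1+\frac1\gamma}/N$
\end{tabular}
\end{center}

The upper bound by $R$ is the easy part: it follows by counting coupling failures in expectation, which is a standard device. The substance of the paper is the upper bound by $\bar R$ and the two lower bounds.

Optimality refers to the worst family of dimension $V$, for fixed $\lambda$. Numerical constants are not optimized. Remark \ref{rem:scope} says what remains open under the weaker coefficient.

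\subsection{Background literature}

For i.i.d.\ samples the order $V\log n/n$ is classical \cite{GKKW}, and $V\log(en/V)/n$ is the minimax order over VC families \cite{RST}. The usual passage to $\beta$-mixing samples uses one block length and pays for the event that some coupling fails \cite{Yu,RM,BG}. This is the origin of the term $n\beta(m)$ in \eqref{eq:BG}.

Finer couplings were developed for uniform central limit theorems under stationarity. Doukhan, Massart and Rio \cite{DMR} bound the coupling error in expectation and vary the block length along a bracketing chain. Rio \cite{Rio} uses Goldstein's maximal coupling \cite{Gol} to treat families with uniform entropy bounds. Viennet \cite{Vie} describes dependence by a density with respect to the marginal law. All three ideas are used below. Our addition is the decomposition \eqref{eq:decomp}, which lets all scales share one quadratic penalty. This is what gives fast rates with the exact logarithmic factors.

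Among recent works, Deb and Mukherjee \cite{DM} prove maximal inequalities for stationary sequences under bracketing conditions, and localized versions when $\rho$-mixing is also assumed. Brock and Nagler \cite{BN} treat nonstationary samples under $\beta$- and $\rho$-mixing and sup-norm entropy conditions. For a parametric family, summable $\rho$-coefficients and $\bb(k)\asymp k^{-\gamma}$ with $\gamma>1$, their general bound at fixed confidence is $n^{-\gamma/(\gamma+1)}\log n$. Both rates in the first row of the table are smaller, and they require no $\rho$-mixing. When a stronger norm is controlled by the $L^2$ norm on $\cF$, one can obtain leading terms of the i.i.d.\ order \cite{ZTPM,BN}. Theorem \ref{thm:minimax} shows that this is impossible in the distribution-free setting of \cite{BG}.

As for lower bounds, a factor equal to the mixing time is necessary in linear regression with Markov data \cite{NWBJN}. An extra logarithm is necessary in Bernstein's inequality for geometrically ergodic chains \cite{Ada}. We know of no earlier matching bounds for regression over VC families under a general mixing profile, nor of an earlier separation of $\beta$ from $\bb$ by the rate of least squares.

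\paragraph{Organization of the paper.} Section \ref{sec:bridge} proves an inequality for independent random measures and lifts it to mixing sequences, first at one scale and then at all scales. Section \ref{sec:app} derives the regression bounds, proves that they are sharp, and computes the rates.

\section{A multiscale bridge between $\beta$-mixing and independent sequences}\label{sec:bridge}

The goal of this section is Theorem \ref{thm:multi}. Nothing in it is specific to the square loss.

\subsection{Notation and conventions}

\begin{itemize}
\item $\N=\{1,2,\dots\}$, $Z_{k:l}=(Z_k,\dots,Z_l)$ and $Z_J=(Z_t)_{t\in J}$. The letters $C,c$ denote positive universal constants that may change from line to line. The probability space is enlarged whenever a coupling requires it.

\item $Z_{1:\infty}$ takes values in a Polish space $S$. To allow functions that depend on time, put $\bS:=\{1,\dots,n\}\times S$ and $W_t:=(t,Z_t)$. For $J\subset\{1,\dots,n\}$ let
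\[
\xi_J:=\sum_{t\in J}\delta_{W_t},\qquad P_J:=\E\xi_J .
\]
The subscript is dropped when $J=\{1,\dots,n\}$. These measures are not normalized.

\item For a signed measure $\nu$ we write $\nu(g)=\int g\,\mathrm d\nu$. Its variation is $|\nu|$, its restriction to $A$ is $\nu|_A$, and $\|\nu\|:=|\nu|(\bS)$. A \emph{random measure} is a finite combination of Dirac masses at random points of $\bS$, with bounded random real coefficients.

\item A family of measurable functions is \emph{pointwise measurable} if its members are pointwise limits of sequences from one countable subfamily.

\item A family $\cG$ has \emph{entropy exponent} $v\ge1$ if, for every finitely supported probability $Q$ and every $\varepsilon\in(0,1]$, it is covered by at most $(e/\varepsilon)^v$ closed $L^1(Q)$-balls of radius $\varepsilon$ centered in $\cG$.
\end{itemize}

Throughout this section $\cG$ is a nonempty, pointwise measurable family of functions $\bS\to[-1,1]$ with entropy exponent $v$. For a random measure $\nu$ and a deterministic finite measure $\sigma\ge0$, the \emph{penalty}, define
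\[
\Psi(\nu,\sigma):=\E\sup_{g\in\cG}\big\{\nu(g)-\E\nu(g)-\sigma(g^2)\big\}.
\]
This is a version of the offset complexity of \cite{LRS}. It is nonincreasing in $\sigma$, and
\begin{align}
\Psi(\nu+\nu',\sigma+\sigma')&\le\Psi(\nu,\sigma)+\Psi(\nu',\sigma'),\label{eq:sub}\\
\Psi(\nu,\sigma)&\le\Psi(\nu',\sigma)+\E\|\nu-\nu'\|\qquad\text{if }\E\nu=\E\nu'.\label{eq:pert}
\end{align}
Neither inequality requires independence.

\subsection{The two $\beta$-mixing coefficients}

For random elements $A,A'$ of Polish spaces, let $\beta(A,A')$ be the total variation distance between $\P_{(A,A')}$ and $\P_A\otimes\P_{A'}$, normalized to lie in $[0,1]$. It equals the expected total variation distance between the conditional law of $A'$ given $A$ and the law of $A'$. It is symmetric, and it does not increase when $A$ or $A'$ is replaced by a function of itself.

\begin{dfn}[Mixing coefficients]\label{def:beta}
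Put $\beta(0)=\bb(0)=1$ and, for $k\in\N$,
\[
\beta(k):=\sup_{t\in\N}\beta(Z_{1:t},Z_{t+k}),\qquad \bb(k):=\sup_{t\in\N}\beta(Z_{1:t},Z_{t+k:\infty}).
\]
\end{dfn}

The first coefficient is the one in \cite{BG}. Both are profiles, $\beta\le\bb$, and $\beta=\bb$ for Markov chains, homogeneous or not.

We record that for every profile $b$ and every $K\ge1$,
\begin{equation}\label{eq:scale}
R(N/K,b)\le KR(N,b),\qquad \bar R(N/K,b)\le K\bar R(N,b),
\end{equation}
and
\begin{equation}\label{eq:compare}
\tfrac12\bar R(N,b)\le R(N,b)\le\log(e+N)\,\bar R(N,b).
\end{equation}
The first inequality in \eqref{eq:compare} follows from $\log(e+N/k)\le\log(e+N/m)+\log(m/k)$ for $k\le m$, and from $\sum_{k\le m}\log(m/k)\le m$. The others are immediate.

\subsection{The lemmas of Berbee and Goldstein}

We use two known couplings. The first is the sequential form of Berbee's lemma \cite{Ber}; see \cite[Lemma 2.10]{BG}.

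\begin{lemma}[Berbee]\label{lem:berbee}
Given random elements $A_1,\dots,A_\ell$ of Polish spaces, there are independent $A_1^*,\dots,A_\ell^*$ such that $A_k^*$ has the law of $A_k$ and $\P(A_k\ne A_k^*)=\beta(A_{1:k-1},A_k)$ for every $k$.
\end{lemma}

\begin{lemma}[Goldstein]\label{lem:gold}
Given random elements $A,A_1,\dots,A_\ell$ of Polish spaces, there is $A^*_{1:\ell}$, distributed as $A_{1:\ell}$ and independent of $A$, such that $\tau:=\max\{k:A_k\ne A_k^*\}$ (with $\max\emptyset=0$) satisfies
\[
\P(\tau\ge k)=\beta(A,A_{k:\ell}),\qquad 1\le k\le\ell .
\]
\end{lemma}

\begin{proof}
By the maximal coupling theorem \cite{Gol}, two laws of sequences in Polish spaces admit a coupling with the following property. For every $k$, the probability of a disagreement at some index $\ge k$ equals the total variation distance between the two laws of the coordinates with index $\ge k$. Apply this to the law of $(A_1,\dots,A_\ell,A)$ and to $\P_{A_{1:\ell}}\otimes\P_A$. The last coordinates have the same law, so they agree almost surely.
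\end{proof}

\subsection{An estimate for independent random measures}

The next lemma is all that we need from the independent case. Its logarithm involves the total intensity of the summands instead of their number, and it disappears when the penalty is large. The proof uses several ghost samples, a device going back at least to \cite{Dev}.

\begin{lemma}[Penalized deviations, independent version]\label{lem:ind}
Let $\nu_1,\dots,\nu_p$ be independent random measures with $\|\nu_i\|\le M$, and let $\rho:=\sum_i\E|\nu_i|$. For all $\eta\in(0,1]$ and $w\ge1$,
\[
\Psi\Big(\sum_i\nu_i,\ \eta w\rho\Big)\le\frac{20Mv}\eta\Big(1+\frac{\log(1+x)}{\log(1+w)}\Big),\qquad x:=\frac{\eta\|\rho\|}{Mv}.
\]
\end{lemma}

\begin{proof}
By homogeneity assume $M=1$. Put
\[
u:=\eta w,\qquad K:=1+\lceil u\rceil,\qquad \theta:=\tfrac13\log(1+2u/3).
\]
Let $\nu_{i,r}$, $i\le p$, $r\le K$, be independent, with $\nu_{i,r}$ distributed as $\nu_i$. For $g\in\cG$ write $x_{i,r}=\nu_{i,r}(g)$ and $q_{i,r}=|\nu_{i,r}|(g^2)$. By Cauchy--Schwarz, $x_{i,r}^2\le q_{i,r}\le1$. For $\iota\in\{1,\dots,K\}^p$ set
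\[
F_\iota(g):=\sum_i\Big(x_{i,\iota_i}-\frac1{K-1}\sum_{r\ne\iota_i}(x_{i,r}+uq_{i,r})\Big).
\]
Jensen's inequality, conditionally on $(\nu_{i,\iota_i})_i$, gives $\Psi(\sum_i\nu_i,u\rho)\le\E\sup_gF_\iota(g)$ for each $\iota$. The same bound therefore holds when $\iota$ is uniform and independent of the array $(\nu_{i,r})$. We fix the array and first average over $\iota$.

Let $y_{i,r}:=(Kx_{i,r}+uq_{i,r})/(K-1)$, and let bars denote averages over $r$. Then
\[
F_\iota(g)=\sum_i(y_{i,\iota_i}-\bar y_i-u\bar q_i),\qquad |y_{i,r}|\le3\sqrt{q_{i,r}}\le3 .
\]
Put $\psi(s)=e^s-1-s$. Since $\psi(s)/s^2$ is increasing on $\R$, we have $e^{\theta y_{i,r}}\le1+\theta y_{i,r}+\psi(3\theta)q_{i,r}$. Comparing power series gives $\psi(3\theta)\le\frac{3\theta}2(e^{3\theta}-1)=\theta u$. Hence $\E_\iota e^{\theta y_{i,\iota_i}}\le e^{\theta\bar y_i+\theta u\bar q_i}$, and
\begin{equation}\label{eq:mgf}
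\E_\iota e^{\theta F_\iota(g)}\le1\qquad\text{for every }g\in\cG .
\end{equation}

With $\chi:=\sum_{i,r}|\nu_{i,r}|$ we have $|F_\iota(g)-F_\iota(g')|\le3\chi(|g-g'|)$. For $\delta>0$, the family $\cG$ has a $\delta$-net in $L^1(\chi)$ whose cardinality has logarithm at most $v(1+\log(1+\|\chi\|/\delta))$. The net does not depend on $\iota$, so \eqref{eq:mgf} yields
\[
\E_\iota\sup_gF_\iota(g)\le3\delta+\frac v\theta\big(1+\log(1+\|\chi\|/\delta)\big).
\]
Take $\delta=Kv/u\le3v/\eta$ and integrate over the array. As $\E\|\chi\|=K\|\rho\|$, concavity gives
\[
\Psi\Big(\sum_i\nu_i,u\rho\Big)\le\frac{9v}\eta+\frac v\theta\big(1+\log(1+wx)\big).
\]
Concavity also gives $\theta\ge\frac{2\eta}9\log(1+w)$. We conclude with $\log(1+wx)\le\log(1+w)+\log(1+x)$ and $9+\frac92(1+1/\log2)<20$.
\end{proof}

\subsection{Lifting at one scale}

\begin{prop}[Penalized deviations, $\beta$-version]\label{prop:one}
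For every $\eta\in(0,1]$,
\[
\Psi(\xi,\eta P)\le50\,n\,R(\eta n/v,\beta).
\]
\end{prop}

\begin{proof}
Fix $m\in\N$ and, as in \cite{BG}, split $\{1,\dots,n\}$ into its $m$ residue classes modulo $m$. For each class $J$, Lemma \ref{lem:berbee} gives independent $W_t^*$, $t\in J$, with the laws of the $W_t$ and with $\P(W_t\ne W_t^*)\le\beta(m)$. By \eqref{eq:pert} and Lemma \ref{lem:ind} with $M=w=1$,
\[
\Psi(\xi_J,\eta P_J)\le\frac{50v}\eta\log\Big(e+\frac{\eta|J|}v\Big)+2|J|\beta(m).
\]
Sum over $J$, using \eqref{eq:sub} and the concavity of the logarithm, and minimize over $m$.
\end{proof}

\subsection{Lifting at all scales}

\begin{thm}[Penalized deviations, $\bb$-version]\label{thm:multi}
For every $\eta\in(0,1]$,
\[
\Psi(\xi,\eta P)\le C\,n\,\bar R(\eta n/v,\bb).
\]
\end{thm}

The plan is to cut independent blocks in half repeatedly, modifying the sample near each cut. Long modifications are rare, so only a small part of $\bS$ can be affected by them often. On that part we stop cutting early, and the logarithm in Lemma \ref{lem:ind} is small. Elsewhere the penalty is much larger than the intensity of the long modifications, and the logarithm disappears.

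\begin{proof}
Put $N=\eta n/v$, fix $m\in\N$, and let $L\in\N$ satisfy $2^{L-1}\le m<2^L$. Write
\[
\Sigma:=\sum_{k=1}^m\log\Big(e+\frac{N\bb(k-1)}k\Big).
\]
We prove that
\begin{equation}\label{eq:goal}
\Psi(\xi,2\eta P)\le\frac{Cv}\eta\,\Sigma+2n\bb(m).
\end{equation}
The theorem follows on minimizing over $m$, replacing $\eta$ by $\eta/2$, and using \eqref{eq:scale}.

\medskip
\emph{Step 1: independent blocks of length $2^L$.} Let $\cD_j$ be the partition of $\{1,\dots,n\}$ induced by the intervals $\{i2^j+1,\dots,(i+1)2^j\}$, $i\ge0$. Let $J$ be the union of the members of $\cD_L$ with $i$ even, or the union of those with $i$ odd. For $1\le j\le L$, let $\Lambda_j$ be the law of a $J$-tuple whose blocks over $I\in\cD_j$, $I\subset J$, are independent and distributed as the $W_I$.

Lemma \ref{lem:berbee}, applied to the blocks of $\cD_L$ in $J$, gives $U=(U_t)_{t\in J}$ with law $\Lambda_L$ and $\P(U_t\ne W_t)\le\bb(m)$. Put $\zeta=\sum_{t\in J}\delta_{U_t}$. By \eqref{eq:sub} and \eqref{eq:pert}, it suffices to show, for both choices of $J$, that
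\begin{equation}\label{eq:goal2}
\Psi(\zeta,2\eta P_J)\le Cv\Sigma/\eta .
\end{equation}

\medskip
\emph{Step 2: two sequences of couplings.} For $1\le j<L$, let $\cI_j$ consist of those $I\in\cD_{j+1}$, $I\subset J$, that split into two members of $\cD_j$, a left part $I^-$ and a right part $I^+$. Then $|\cI_j|\le n2^{-j}$. Lemma \ref{lem:gold} couples $\P_{W_I}$ with $\P_{W_{I^-}}\otimes\P_{W_{I^+}}$ in two ways.
\begin{itemize}
\item In the coupling of type $+$, take $A=W_{I^-}$ and list $I^+$ from left to right. Only the first $\tau_I^+$ coordinates of $I^+$ can change.
\item In the coupling of type $-$, take $A=W_{I^+}$ and list $I^-$ from right to left. Only the last $\tau_I^-$ coordinates of $I^-$ can change.
\end{itemize}
For $s\in\{+,-\}$ we have $\tau_I^s\le2^j$ and $\P(\tau_I^s\ge k)\le\bb(k)$.

Take the product over $I\in\cI_j$ of the couplings of type $s$, leaving unchanged a block that does not split. This couples $\Lambda_{j+1}$ with $\Lambda_j$. The spaces are Polish, so these couplings can be chained by conditional sampling. For each $s$ we obtain
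\[
U=U^{s,L},\ U^{s,L-1},\ \dots,\ U^{s,1},
\]
where $U^{s,j}$ has law $\Lambda_j$ and each consecutive pair has the joint law just described. Put
\[
\zeta^{s,j}:=\sum_{t\in J}\delta_{U_t^{s,j}},\qquad
\nu_I^s:=\sum_{t\in I}\big(\delta_{U_t^{s,j+1}}-\delta_{U_t^{s,j}}\big)\quad(I\in\cI_j).
\]
For fixed $s$ and $j$, the pairs $(\nu_I^s,\tau_I^s)$, $I\in\cI_j$, are independent. No independence between different values of $(s,j)$ will be used.

We sort the modifications by length. For $0\le a<j<L$ and $I\in\cI_j$, let
\[
\nu_{I,a}^s:=\1_{\{2^a<\tau_I^s\le2^{a+1}\}}\,\nu_I^s,\qquad
\rho_{j,a}^s:=\sum_{I\in\cI_j}\E|\nu_{I,a}^s|,\qquad
\rho_a:=\sum_s\sum_{j=a+1}^{L-1}\rho_{j,a}^s .
\]
Since $\|\nu_I^s\|\le2\tau_I^s$,
\begin{equation}\label{eq:masses}
\|\nu_{I,a}^s\|\le2^{a+2},\qquad\|\rho_{j,a}^s\|\le2^{a+2-j}n\bb(2^a),\qquad\|\rho_a\|\le8n\bb(2^a).
\end{equation}
Moreover $\E|\nu_I^s|\le2P_I$, so $\rho_a$ has a density $h_a$ with respect to $P_J$.

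\medskip
\emph{Step 3: a scale for each point.} For $0\le a\le L-2$ put
\[
x_a:=N\bb(2^a)2^{-a},\qquad w_a:=1+x_a .
\]
Define a deterministic function $\kappa:\bS\to\{0,\dots,L-1\}$ by
\[
\kappa:=\min\big\{k\ge0:\ w_ah_a\le2^{a-L}\text{ for all }a\text{ with }k\le a\le L-2\big\}.
\]
The condition is void for $k=L-1$. On $\{\kappa=a+1\}$ we have $w_ah_a>2^{a-L}$. Thus the definition, Markov's inequality and \eqref{eq:masses} give
\begin{equation}\label{eq:kappa}
w_a\,\rho_a|_{\{\kappa\le a\}}\le2^{a-L}P_J,\qquad P_J(\kappa=a+1)\le2^{L-a+3}\,w_a\,n\bb(2^a).
\end{equation}
Split $\{\kappa=k\}$ into two sets. Let $A_k^-$ consist of its points $(t,z)$ with $(t-1)\bmod2^{k+1}<2^k$, and let $A_k^+$ be the rest. Put $A^s_{\le a}=\bigcup_{k\le a}A_k^s$. The purpose of this splitting is the following property:
\begin{equation}\label{eq:avoid}
\text{if $j\ge k+1$, $I\in\cI_j$ and $\tau_I^s\le2^k$, then $\nu_I^s|_{A_k^s}=0$.}
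\end{equation}
Indeed, $t_0=\max I^-$ is a multiple of $2^{k+1}$. For $s=+$ the modified times lie in $\{t_0+1,\dots,t_0+2^k\}$, where $(t-1)\bmod2^{k+1}<2^k$. For $s=-$ they lie in $\{t_0-2^k+1,\dots,t_0\}$, where $(t-1)\bmod2^{k+1}\ge2^k$.

On $A_k^s$ we use the identity $\zeta=\zeta^{s,k+1}+\sum_{j=k+1}^{L-1}\sum_{I\in\cI_j}\nu_I^s$. By \eqref{eq:avoid}, on this set $\nu_I^s$ equals $\sum_{a=k}^{j-1}\nu^s_{I,a}$. Summing over the partition $(A_k^s)_{s,k}$ of $\bS$, we obtain
\begin{equation}\label{eq:decomp}
\zeta=\sum_s\sum_{k=0}^{L-1}\zeta^{s,k+1}|_{A_k^s}\ +\ \sum_s\sum_{0\le a<j<L}\Big(\sum_{I\in\cI_j}\nu_{I,a}^s|_{A^s_{\le a}}\Big).
\end{equation}

\medskip
\emph{Step 4: sharing the penalty.} Give the term $(s,k)$ of the first sum the penalty $\eta P_J|_{A_k^s}$. These penalties add up to $\eta P_J$. Give the term $(s,j,a)$ of the second sum the penalty $\eta w_a\rho^s_{j,a}|_{A^s_{\le a}}$. By \eqref{eq:kappa}, these add up to at most $\eta\sum_a2^{a-L}P_J\le\eta P_J$. By \eqref{eq:sub}, $\Psi(\zeta,2\eta P_J)$ is therefore at most the sum of the values of $\Psi$ at the terms of \eqref{eq:decomp}, each with its own penalty.

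To the term $(s,j,a)$ we apply Lemma \ref{lem:ind} with $M=2^{a+2}$ and $w=w_a$. By \eqref{eq:masses}, the number $x$ in that lemma is at most $x_a\le w_a$. The term thus contributes at most $160\cdot2^av/\eta$. The whole second sum contributes at most $320\cdot2^Lv/\eta$.

The term $(s,k)$ is a sum of independent nonnegative random measures, one for each block of $\cD_{k+1}$ in $J$, and its expectation is $P_J|_{A_k^s}$. We apply Lemma \ref{lem:ind} with $M=2^{k+1}$ and $w=1$. For $k=0$ the contribution is at most $C(v/\eta)\log(e+N)$. For $k=a+1$, \eqref{eq:kappa} gives $x\le2^{L-a+1}x_a(1+x_a)$, and the contribution is at most
\[
\frac{Cv}\eta\,2^a\big(L-a+\log(1+x_a)\big).
\]
Since $\sum_a2^a(L-a)\le2^{L+1}\le4m$, we arrive at
\[
\Psi(\zeta,2\eta P_J)\le\frac{Cv}\eta\Big(m+\log(e+N)+\sum_{a=0}^{L-2}2^a\log(1+x_a)\Big).
\]
Both $m$ and $\log(e+N)$ are at most $\Sigma$. The interval $(2^{a-1},2^a]$ contains at least $2^{a-1}$ integers $k$, and each of them satisfies $k\le m$ and $x_a\le N\bb(k-1)/k$. So the last sum is at most $2\Sigma$. This proves \eqref{eq:goal2}, and hence \eqref{eq:goal}.
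\end{proof}

\section{Applications to nonparametric regression}\label{sec:app}

We now take $S=\R^d\times[-B,B]$ and return to \eqref{eq:err} and \eqref{eq:lse}.

\subsection{Least-squares setting and entropy estimates}

The VC dimension $V_\cF$ of a family of functions is that of its subgraphs $\{(x,y):y\le f(x)\}$. We write $T_Bf=\max\{-B,\min\{f,B\}\}$, and recall that $V_{T_B\cF}\le V_\cF$. As in \cite{BG}, the minimizers below are assumed to exist. We take them to be measurable.

By Haussler's theorem \cite[Corollary 3]{Hau}, in a family of $[0,1]$-valued functions of VC dimension at most $V$, every $\varepsilon$-separated subset of $L^1(Q)$ has at most $e(V+1)(2e/\varepsilon)^V$ elements, for any probability $Q$ and $\varepsilon\in(0,1]$. For $V\ge1$ we have $e(V+1)(4e/\varepsilon)^V\le(e/\varepsilon)^{5V}$. Hence
\begin{equation}\label{eq:haussler}
V_\cF\le V\quad\Longrightarrow\quad T_1\cF\text{ has entropy exponent }5V .
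\end{equation}

\subsection{Weak $L^2$-error estimates for dependent samples}

For the sample at hand, put $R_*(N):=\min\{R(N,\beta),\bar R(N,\bb)\}$. Proposition \ref{prop:one} and Theorem \ref{thm:multi}, applied to $-\cG$, give
\begin{equation}\label{eq:both}
\E\sup_{g\in\cG}\big\{P(g)-\xi(g)-\eta P(g^2)\big\}\le C\,n\,R_*(\eta n/v),\qquad\eta\in(0,1].
\end{equation}

\begin{thm}[Weak error of least squares]\label{thm:main}
Let $\cF$ be pointwise measurable with $V_\cF\le V$, where $V\in\N$, and let $|Y_t|\le B$ for all $t$. For all $n\in\N$ and $\lambda\in(1,2]$,
\[
\E\,\cE(T_B\hatreg)\le\lambda\inf_{f\in\cF}\cE(f)+CB^2\min\Big\{R\Big(\frac{(\lambda-1)n}V,\beta\Big),\ \bar R\Big(\frac{(\lambda-1)n}V,\bb\Big)\Big\}.
\]
\end{thm}

\begin{proof}
By scaling assume $B=1$. Put
\[
g_h(t,x,y):=\tfrac14\big(|y-h(x)|^2-|y-\Phi_t(x)|^2\big).
\]
Then $P(g_h)=n\cE(h)/4$ whenever $\cE(h)<\infty$. For $h,h'\in T_1\cF$ we have
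\[
|g_h|\le1,\qquad|g_h|\le|h-\Phi_t|,\qquad|g_h-g_{h'}|\le|h-h'| .
\]
By \eqref{eq:haussler}, $\cG=\{g_h:h\in T_1\cF\}$ has entropy exponent $5V$. Also $P(g^2)\le4P(g)$ on $\cG$. With $\eta=(\lambda-1)/8$, every $g\in\cG$ therefore satisfies
\[
P(g)-\lambda\xi(g)=\lambda\big(P(g)-\xi(g)\big)-(\lambda-1)P(g)\le\lambda\big(P(g)-\xi(g)-\eta P(g^2)\big).
\]
Let $h=T_1\hatreg$, and let $f\in\cF$ have $\cE(f)<\infty$. Truncation does not increase $\RSS$, so $\xi(g_h)\le\xi(g_f)$. Taking expectations and using \eqref{eq:both},
\[
\frac n4\,\E\,\cE(h)\le\frac{\lambda n}4\,\cE(f)+CnR_*\Big(\frac{(\lambda-1)n}{40V}\Big).
\]
The result follows from \eqref{eq:scale}.
\end{proof}

The factor $\lambda$ can be removed by Audibert's star estimator \cite{Aud}. Let $\check\Phi_n$ minimize $\RSS$ over $T_B\cF$. Then let $\starreg$ minimize $\RSS$ over
\[
\{s\check\Phi_n+(1-s)f:\ s\in[0,1],\ f\in T_B\cF\}.
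\]
The deterministic part of the next proof follows \cite{LRS}.

\begin{prop}[Unscaled bias]\label{prop:star}
Under the hypotheses of Theorem \ref{thm:main},
\[
\E\,\cE(\starreg)\le\inf_{f\in\cF}\cE(f)+CB^2R_*(n/V).
\]
\end{prop}

\begin{proof}
Assume $B=1$. Truncation does not increase $\cE$, so it suffices to compare with a fixed $f\in T_1\cF$. Put $\Delta=\RSS(f)-\RSS(\starreg)$. For $h\in\{f,\starreg\}$, the midpoint of $\check\Phi_n$ and $h$ competes in the second minimization. Hence
\[
\RSS(\starreg)\le\tfrac12\RSS(\check\Phi_n)+\tfrac12\RSS(h)-\tfrac14\xi(|\check\Phi_n-h|^2).
\]
Since $\RSS(\check\Phi_n)\le\RSS(f)$, this gives $\xi(|\check\Phi_n-f|^2)\le4\Delta$ and $\xi(|\check\Phi_n-\starreg|^2)\le2\Delta$. Thus $\xi(|\starreg-f|^2)\le12\Delta$.

Let $\cH$ be the set of convex combinations of two members of $T_1\cF$. For $h\in\cH$ put
\[
g_h:=\tfrac15\big(|y-h|^2-|y-f|^2+\tfrac1{12}|h-f|^2\big).
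\]
We have just shown that $\xi(g_{\starreg})\le0$. Also $|g_h|\le1$, $g_f=0$ and $|g_h-g_{h'}|\le|h-h'|$. To cover $\cH$ within $\varepsilon$, approximate the two functions within $\varepsilon/2$ and the weight within $\varepsilon/4$. This takes at most $(2e/\varepsilon)^{10V}\lceil2/\varepsilon\rceil\le(e/\varepsilon)^{22V}$ balls. So $\{g_h:h\in\cH\}$ has entropy exponent $22V$, and it is pointwise measurable. Finally, at $h=\starreg$,
\[
\frac n5\big(\cE(h)-\cE(f)\big)=P(g_h)-\frac1{60}P(|h-f|^2)\le P(g_h)-\xi(g_h)-\frac1{60}P(g_h^2).
\]
Apply \eqref{eq:both} and \eqref{eq:scale}.
\end{proof}

\begin{remark}[Other families]
The VC dimension enters only through \eqref{eq:haussler}. Both results hold for any pointwise measurable $\cF$ such that $B^{-1}T_B\cF$ has entropy exponent $5V$.
\end{remark}

\subsection{Sharpness of the estimates}

Both lower bounds use explanatory variables in a finite set, which we identify with a subset of $\R^d$. The hypotheses vanish outside this set and are indexed by paths in $V$ disjoint trees.

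\begin{lemma}[Dimension of families of paths]\label{lem:vc}
Let $\cF=\{f_\pi\}$ be indexed by $V$-tuples $\pi=(\pi^1,\dots,\pi^V)$ of words. Suppose that for each $(x,y)$ the condition $y\le f_\pi(x)$ either does not depend on $\pi$, or is equivalent to a condition ``$u$ is a prefix of $\pi^r$'' or to its negation. Then $V_\cF\le V$.
\end{lemma}

\begin{proof}
A shattered set of $V+1$ points would contain two points attached to the same $r$. Two prefix conditions on one word are either incompatible, or one implies the other. In both cases one of the four patterns is missing.
\end{proof}

\subsubsection{A minimax lower bound for Markov samples}

\begin{thm}[Optimality of $\bar R$]\label{thm:minimax}
Let $b$ be a profile, let $n\ge V\ge1$ be integers, and let $B>0$. There are a finite family $\cF$ with $V_\cF\le V$ and finitely many stationary Markov chains in $\R^d\times[-B,B]$ with the following properties. Each chain has $\bb\le b$ and a regression function in $\cF$. Every estimator $\widehat h$ based on $Z_{1:n}$ satisfies
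\[
\E\,\cE(\widehat h)\ge cB^2\bar R(n/V,b)
\]
under at least one of the chains.
\end{thm}

\begin{proof}
Assume $B=1$ and put $N=n/V$.

\medskip
\emph{Step 1: parameters.} Let $m$ be the least $k\in\N$ with $b(k)\le k/N$. Then $m\le\lceil N\rceil\le n$. The numbers $y_k:=2Nb(k-1)/k$ are nonincreasing, and $y_m\ge1$. The latter is clear for $m=1$, and follows from $b(m-1)>(m-1)/N$ otherwise. Put
\[
D:=1+\lfloor\log_4y_1\rfloor,\qquad m_i:=\max\{k\le m:\ y_k\ge4^{i-1}\}\quad(1\le i\le D).
\]
Then $\sum_im_i=\sum_{k\le m}(1+\lfloor\log_4y_k\rfloor)$. For $y\ge1$ we have $\log(e+y/2)\le2(1+\lfloor\log_4y\rfloor)$. Since also $b(m)\le m/N=m_1/N$,
\begin{equation}\label{eq:summ}
\bar R(N,b)\le\frac3N\sum_{i=1}^Dm_i .
\end{equation}
Let $q:=1/(16n)$ and $p_i:=V2^im_iq$. From $y_{m_i}\ge4^{i-1}$ we get
\begin{equation}\label{eq:pi}
p_i\le2^{-i-1}b(m_i-1),\qquad\text{and so}\qquad\sum_ip_i\le\tfrac12 .
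\end{equation}

\medskip
\emph{Step 2: the chains.} A \emph{node of depth} $i\in\{1,\dots,D\}$ is a pair $(r,u)$ with $1\le r\le V$ and $u\in\{0,1\}^i$. Given $\pi\in(\{0,1\}^D)^V$, the node is \emph{on} $\pi$ if $u$ is a prefix of $\pi^r$.

Let $(H_s)_{s\in\mathbb Z}$ be i.i.d.\ marks. A mark is placed at any given node with probability $q$, and is empty with the remaining probability. This is possible by \eqref{eq:pi}. A nonempty mark carries a sign, which is $+1$ if its node is on $\pi$ and is uniform on $\{-1,1\}$ otherwise. A mark $H_s$ of depth $i$ is \emph{alive} at times $s,\dots,s+m_i-1$.

At time $t$, select the living mark that expires last, taking the youngest in case of a tie. Let $X_t$ be its node together with its remaining lifetime, and let $Y_t$ be its sign. If no mark is alive, let $Z_t=(\partial,0)$, where $\partial$ is an extra point.

No mark alive at time $t$ outlives the selected one. So $Z_{t+1}$ is a function of $Z_t$ and $H_{t+1}$, and $Z$ is a stationary Markov chain. The selection ignores the signs. Hence the law of $X_t$ does not depend on $\pi$, and the regression function $f_\pi$ is the indicator that the node of $x$ is on $\pi$, with $f_\pi(\partial)=0$. By Lemma \ref{lem:vc}, $\cF=\{f_\pi\}$ has $V_\cF\le V$.

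Fix $t,k\in\N$, and build $Z'$ by the same rule from the marks $H_s$, $s>t$, only. Then $Z'$ is independent of $Z_{1:t}$. It agrees with $Z$ from time $t+k$ on, unless some $H_s$ with $s\le t$ is alive at time $t+k$. By \eqref{eq:pi}, this has probability at most $\sum_{i:m_i>k}p_i\le b(k)/2$. The joint law of $(Z_{1:t},Z_{t+k:\infty})$ and the product of its marginals are thus both within $b(k)/2$ of the law of $(Z_{1:t},Z'_{t+k:\infty})$. Therefore $\bb\le b$.

The expected number of living marks is $\sum_ip_i\le1/2$. Consider a node of depth $i$ and one of the $m_i$ birth times $s$ from which a mark at this node is alive at time $t$. With probability at least $q/2$, the mark $H_s$ is at this node and no other mark is alive at time $t$. These events are disjoint, so
\begin{equation}\label{eq:nodemass}
\P(X_t\text{ is at a given node of depth }i)\ge m_iq/2 .
\end{equation}

\medskip
\emph{Step 3: reduction to tests.} Draw $\pi$ uniformly. Let $\|\cdot\|_r$ be the $L^2(\P_{X_1})$ seminorm restricted to tree $r$, so that $\cE(\widehat h)\ge\sum_r\|\widehat h-f_\pi\|_r^2$. Two paths in tree $r$ with different first letters have no node in common. By \eqref{eq:nodemass}, the squared distance between the corresponding functions is at least $q\sum_im_i$.

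Guess the first letter of $\pi^r$ by that of a path whose function is closest to $\widehat h$ in $\|\cdot\|_r$. If the guess is wrong, then $\|\widehat h-f_\pi\|_r^2\ge\frac q4\sum_im_i$. We show below that every guess is wrong with probability at least $1/5$. By \eqref{eq:summ}, the average of $\E\,\cE(\widehat h)$ over $\pi$ is then at least
\[
\frac{Vq}{20}\sum_im_i=\frac1{320N}\sum_im_i\ge\frac{\bar R(N,b)}{960}.
\]

\medskip
\emph{Step 4: the testing error.} We use a second moment computation of the kind used for detecting a path in a tree \cite{ACHZ}. Fix $r$ and condition on the other paths. The sample is a function of the marks $H_s$, $2-m\le s\le n$, of which there are at most $2n$. Let $Q$ be the law of these marks when all signs in tree $r$ are uniform. Their law under $\pi^r=\omega$ has density
\[
L_\omega=\prod_s\big(1+\mathrm{sign}(H_s)\,\1_{\{H_s\text{ is in tree $r$, on }\omega\}}\big)
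\]
with respect to $Q$. If the longest common prefix of $\omega$ and $\omega'$ has length $\Gamma$, then
\[
\E_Q[L_\omega L_{\omega'}]\le(1+q\Gamma)^{2n}\le e^{\Gamma/8}.
\]
For independent uniform paths with a prescribed first letter, $\P(\Gamma\ge j)\le2^{1-j}$ for $j\ge1$. The mixture over such paths therefore has $\chi^2$-divergence from $Q$ at most
\[
\sum_{j\ge1}2^{-j}e^{j/8}-1=\frac{e^{1/8}}{2-e^{1/8}}-1<\frac13 .
\]
Its total variation distance from $Q$ is at most $\frac12\sqrt{1/3}<0.3$. The mixtures for the two first letters are thus within $0.6$ of each other, and every test errs with probability at least $(1-0.6)/2=1/5$.
\end{proof}

\subsubsection{A lower bound for least squares under the weaker coefficient}

The coefficient $\beta$ allows the \emph{location} of short-range dependence to be chosen from the remote past, because this need not affect the conditional law of a single observation. We use this freedom to let the noise trace a path through a tree. The construction is inspired by the adaptive binary search arguments of online learning, see for instance \cite{HRS}.

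\begin{thm}[Optimality of $R$ for least squares]\label{thm:lselower}
Let $b$ be a profile, let $n\ge V\ge1$ be integers, and let $B>0$. There are a finite family $\cF\ni0$ of functions bounded by $B$, with $V_\cF\le V$, and a sequence $Z_{1:\infty}$ with $|Y_t|\le B$, $\Phi_t=0$ and $\beta\le b$, such that every choice of $\hatreg$ satisfies
\[
\E\,\cE(T_B\hatreg)\ge cB^2R(n/V,b).
\]
\end{thm}

\begin{proof}
Assume $B=1$. Put $N=n/V$ and $\varphi(k)=\frac kN\log(e+\frac Nk)$.

\medskip
\emph{Step 1: parameters.} Let $m$ be the least $k\in\N$ with $b(k)\le\varphi(k)$. Then $m\le\lceil N\rceil\le n$, and
\begin{equation}\label{eq:phi}
R(N,b)\le2\varphi(m),\qquad b(m-1)\ge\varphi(m)/2 .
\end{equation}
For $m=1$ the second inequality says $\varphi(1)\le2$, which holds as $N\ge1$. For $m\ge2$ it follows from $b(m-1)>\varphi(m-1)\ge\frac{m-1}m\varphi(m)$.

Let $y=N/m\ge1/2$ and $D=\lfloor\log(e+y)\rfloor\ge1$. Then $\varphi(m)/2\le D/y\le\varphi(m)$. If $D\ge2$, then $y\ge e^D-e\ge D2^{D-1}$. In all cases, therefore, $mD\le n$ and $D2^{D-1}\le2y$. Put
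\[
\ell:=\Big\lfloor\frac n{mD}\Big\rfloor,\qquad p:=\frac{mD}{8n},\qquad\mu:=\ell p\in\Big[\frac1{16},\frac18\Big].
\]
Since $Vp=D/(8y)$,
\begin{equation}\label{eq:p}
V2^{D-1}p\le\tfrac14,\qquad Vp\le\tfrac14\,b(m-1).
\end{equation}

\medskip
\emph{Step 2: the family.} For $1\le i\le D$, the nodes of \emph{generation} $i$ are the pairs $(r,u)$ with $1\le r\le V$ and $u\in\{-1,1\}^{i-1}$. Let each $\pi^r$ be either empty or a word in $\{-1,1\}^D$. For every nonempty $\pi^r$ put
\[
f_\pi(r,\pi^r_{1:i-1}):=\pi_i^r,\qquad1\le i\le D,
\]
and let $f_\pi$ vanish elsewhere, including at an extra point $\partial$. For $\epsilon=\pm1$ we have $f_\pi(r,u)=\epsilon$ exactly when $(u,\epsilon)$ is a prefix of $\pi^r$. By Lemma \ref{lem:vc}, $\cF=\{f_\pi\}$ has $V_\cF\le V$.

\medskip
\emph{Step 3: the sample.} Under the law $Q_i$, let $X$ equal each node of generation $i$ with probability $p$ and equal $\partial$ otherwise, and let $Y$ be an independent uniform sign. This is well defined by \eqref{eq:p}. Divide the first $D\ell m$ times into $D$ phases, each made of $\ell$ blocks of length $m$. At later times let $Z_t=(\partial,0)$.

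We construct the sample together with random words $\sigma^1,\dots,\sigma^V$. In phase $i$, the $V$ nodes $(r,\sigma^r_{1:i-1})$ are \emph{active}. Given the earlier phases, the blocks of phase $i$ are independent, and each is generated as follows.
\begin{itemize}
\item With probability $Vp$ the block is \emph{repeated}. One point is drawn from $Q_i$ conditioned on $X$ being active, and is observed $m$ times.
\item Otherwise, the block consists of $m$ independent points from $Q_i$ conditioned on $X$ not being active.
\end{itemize}
Let $\sigma_i^r$ be the first response observed in phase $i$ at the active node of tree $r$, or $+1$ if there is none.

Given all earlier blocks, each $Z_t$ in phase $i$ has law $Q_i$. Hence $\Phi_t=0$, and $Z_t$ is independent of the earlier blocks. In particular $\beta(k)=0$ for $k\ge m$.

For $1\le k<m$, condition on $Z_{1:t-1}$ and on the type of the block containing $t$. If the block is not repeated, the conditional law of $Z_t$ is at total variation distance $Vp$ from $Q_i$. The block is repeated with probability $Vp$. So $\beta(k)\le2Vp\le b(m-1)\le b(k)$ by \eqref{eq:p}.

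\medskip
\emph{Step 4: least squares follows the noise.} Fix $r$. Let $K_i$ be the number of repeated blocks at the active node of tree $r$ in phase $i$, and let $\epsilon_{i,1},\dots,\epsilon_{i,K_i}$ be their responses. Then $K_i$ is binomial with parameters $(\ell,p)$. Given $K_i$, the responses are independent uniform signs, and $\sigma_i^r=\epsilon_{i,1}$ if $K_i\ge1$. Replacing an empty $\pi^r$ by $\sigma^r$ decreases $\RSS$ by $mG$, where
\[
G:=\sum_{i=1}^DG_i,\qquad G_i:=\sum_{j=1}^{K_i}(2\sigma_i^r\epsilon_{i,j}-1).
\]
We have
\[
\E G_i=2\P(K_i\ge1)-\mu\ge\mu-\mu^2\ge\tfrac78\mu,\qquad\E G_i^2\le9\E K_i^2\le9(\mu+\mu^2)\le11\mu .
\]
Thus $\E G\ge\frac78D\mu$ and $\E G^2\le11D^2\mu$. By Cauchy--Schwarz,
\[
\P(G>0)\ge\frac{(\E G)^2}{\E G^2}\ge\frac\mu{15}\ge\frac1{240}.
\]
On $\{G>0\}$, every minimizer of $\RSS$ has a nonempty word in tree $r$. Any such word contributes $D\ell mp/n\ge mD/(16n)$ to the error. Summing over $r$ and using \eqref{eq:phi},
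\[
\E\,\cE(T_1\hatreg)\ge\frac{VmD}{3840\,n}=\frac D{3840\,y}\ge\frac{R(N,b)}{15360}.\qedhere
\]
\end{proof}

\begin{remark}[What is determined]\label{rem:scope}
Consider the worst case over families with $V_\cF\le V$ and over samples whose $\Phi_t$ all equal one member of $\cF$. Take $\lambda=2$ in Theorem \ref{thm:main}.

Under $\bb\le b$, the minimax error and the error of least squares both have order $B^2\bar R(n/V,b)$. This holds whether one allows all such samples or only stationary Markov chains. Least squares attains it without knowing $b$.

Under $\beta\le b$, the error of least squares has order $B^2R(n/V,b)$. The minimax error lies between $cB^2\bar R(n/V,b)$ and $CB^2R(n/V,b)$, which by \eqref{eq:compare} differ by at most a logarithm. We do not determine its exact order. The sample in Theorem \ref{thm:lselower} is nonstationary, and we do not claim that $R$ remains sharp under stationarity.
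\end{remark}

\subsection{Weak rates for $\beta$-mixing schemes}

If $b(k)\to0$, then $R(N,b)\to0$ as $N\to\infty$. Letting $\lambda$ decrease to $1$ slowly in Theorem \ref{thm:main}, we get
\[
\limsup_n\Big(\E\,\cE(T_B\hatreg)-\inf_{f\in\cF}\cE(f)\Big)\le0
\]
as soon as $\beta(k)\to0$. The corresponding criterion in \cite{BG} requires $k\beta(k)\to0$.

It remains to verify the table in the introduction. Below $N\ge2$, and $\asymp$ and $O(\cdot)$ hide constants that depend only on the parameters of the profile. In both \eqref{eq:R} and \eqref{eq:Rbar}, the first term increases with $m$ and the second does not. So for any $m$, the minimum lies between the smaller of the two terms at $m$ and their sum.

\begin{prop}[Subexponentially mixing samples]\label{prop:exp}
Let $b(k)=\min\{1,a\exp(-\alpha k^\gamma)\}$ for $k\in\N$, where $a,\alpha,\gamma>0$. Then
\[
R(N,b)\asymp\bar R(N,b)\asymp\frac{(\log N)^{1+1/\gamma}}N .
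\]
\end{prop}

\begin{proof}
The choice $m=\lceil(\alpha^{-1}\log N)^{1/\gamma}\rceil$ gives the upper bound for $R$. For the lower bound on $\bar R$ we may assume $N$ large, since $\bar R\ge1/N$. Take $m=\lfloor((2\alpha)^{-1}\log N)^{1/\gamma}\rfloor$. Then $b(k)\ge\min\{1,a\}N^{-1/2}$ for $k\le m$, and each logarithm in \eqref{eq:Rbar} is at least $\frac14\log N$. Both terms are thus at least of the stated order. Conclude with $\bar R\le2R$.
\end{proof}

For $\gamma=1$, Theorem \ref{thm:minimax} now shows that the extra logarithm for geometrically mixing Markov samples cannot be removed by any estimator.

\begin{prop}[Polynomially mixing samples]\label{prop:poly}
Let $b(k)=\min\{1,ak^{-\gamma}\}$ for $k\in\N$, where $a,\gamma>0$. Then
\[
R(N,b)\asymp\Big(\frac{\log N}N\Big)^{\gamma/(\gamma+1)},\qquad\bar R(N,b)\asymp N^{-\gamma/(\gamma+1)} .
\]
\end{prop}

\begin{proof}
At $m=\lceil(N/\log N)^{1/(\gamma+1)}\rceil$, both terms in \eqref{eq:R} have the stated order. For \eqref{eq:Rbar} take $m=\lceil N^{1/(\gamma+1)}\rceil$. For $k\le m$ we have $Nb(k-1)/k=O((m/k)^{\gamma+1})$. The $k$-th logarithm is therefore at least $1$ and is $O(1+\log(m/k))$. Their sum has order $m$, so both terms have order $N^{-\gamma/(\gamma+1)}$.
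\end{proof}

For these profiles $R/\bar R\to\infty$. By Theorem \ref{thm:lselower}, $\bb$ cannot be replaced by $\beta$ in Theorem \ref{thm:multi}.

\end{document}
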